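# When Consistency Constraints Are Lossless: Coupled State Constraints in Highly Connected Networks of Identical Linear Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much robustness a centralized controller can gain over distributed model predictive control (DMPC) with consistency constraints. We consider identical, dynamically decoupled linear subsystems with independent uncertainties and convex local constraints over a horizon of $N$ steps. All pairs of neighbors share the same symmetric coupled state constraint, given by $s$ linear inequalities, and the consistency sets may vary with time. We prove that the gain is exactly zero once the average number of neighbors exceeds a polynomial in $s$ and $N$. This threshold does not depend on the size or structure of the network, the state dimension, or the uncertainty set. For additive disturbances and maximum degree $\Delta\ge2$, the worst-case ratio of the tolerable disturbance magnitudes is $\Theta(1+sN^2/\Delta)$. The main tool is a Helly-type theorem for causal policies. Examples establish the lower bound and show that the results fail for non-convex coupled constraints.

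## I. INTRODUCTION

Coupled state constraints are a central difficulty in distributed model predictive control (DMPC), since two individually admissible decisions can be inadmissible together. Sequential schemes avoid this by letting neighbors decide in turn [4], which is slow in highly connected networks. Consistency constraints instead confine each subsystem to a set known to its neighbors, so that all subsystems can decide in parallel [3].

Wiltz, Chen and Dimarogonas [1] showed that, for dynamically decoupled subsystems, these sets can be moved at every time-step without losing recursive feasibility. They name model uncertainties and disturbances as the next step, and treat them with tubes in [2]. In this approach every subsystem must absorb its own uncertainty. A centralized controller, in contrast, can let a subsystem yield to a neighbor that has just been disturbed.

The same restriction underlies separable invariant sets [5], [6] and assume-guarantee contracts [7]. These works give sufficient conditions for feasibility, and [8] proves that exchanging sets is a conservative approximation of centralized design. In other settings, large populations or large degrees are known to make decoupling approximately optimal [9]–[11]. However, we are not aware of a bound on the conservatism of consistency constraints in terms of the number of neighbors.

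In this paper, we show that the conservatism vanishes at a finite number of neighbors. We assume identical linear subsystems, convex local constraints, a horizon $N$, and one symmetric coupled constraint with $s$ inequalities that is common to all pairs of neighbors. The consistency sets may change their shape over time. We obtain the following results.

1. If the average degree exceeds a threshold of order $s^4N^8\log(2sN)$, then every uncertainty set that some centralized controller can handle can also be handled by consistency constraints (Theorem 6). This includes model uncertainties and graphs without short cycles. For complete graphs, $O(s^2N^4)$ subsystems suffice.
2. For additive disturbances and maximum degree $\Delta\ge2$, centralization increases the tolerable magnitude by at most a factor $O(1+sN^2/\Delta)$ (Theorem 7). This order is attained (Proposition 9), so the threshold in the first result cannot be of lower order than $sN^2$.
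3. On an infinite horizon, with additive disturbances and bounded states, a single time-invariant consistency set is asymptotically lossless as the average degree grows (Corollary 8).

Section II introduces the problem. Section III proves the Helly-type theorem and derives the guarantees. Section IV contains the examples, and Section V concludes the paper.

*Notation.* The Minkowski sum is $\oplus$, and $\mathbf 1$ is the vector of ones. Inequalities, maxima and positive parts $(\cdot)_+$ of vectors are taken componentwise. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tuples of matrices. A map from sequences $w[\cdot]$ to sequences $u[\cdot]$ is *causal* if $u[k]$ depends only on $w[0],\dots,w[k-1]$. A probability vector is *pure* if one entry equals one, and *mixed* otherwise.

## II. PROBLEM FORMULATION

### A. System Dynamics and Constraints

The subsystems $i\in\mathcal V$ evolve for $k=0,\dots,N-1$ as

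$$x_i[k+1]=f_k(x_i[k],u_i[k],w_i[k]),\qquad x_i[0]=x_0\in\mathbb R^n. \tag{1}$$

The uncertainties $w_i[k]$ range independently over a nonempty set $\mathcal W$. At all times, we require

$$u_i[k]\in\mathcal U,\qquad x_i[k]\in\mathcal X_k, \tag{2a}$$

$$(x_i[k],x_j[k])\in\mathcal K\qquad\text{for all } j\in\mathcal N_i, \tag{2b}$$

where $\mathcal N_i$ is the set of neighbors of $i$ and $\mathcal X_N$ is a terminal set.

**Assumption 1.** Throughout Section III,

- (A1.1) $f_k(\cdot,\cdot,w)$ is affine for each $k$ and $w$;
- (A1.2) $\mathcal U$ is compact and convex, and each $\mathcal X_k$ is closed and convex;
- (A1.3) $\mathcal K=\{(x,x')\mid g_1(x)+g_2(x')\le 0\}$ with componentwise convex $g_1,g_2:\mathbb R^n\to\mathbb R^s$, and $(x,x')\in\mathcal K$ implies $(x',x)\in\mathcal K$;
- (A1.4) $x_0\in\mathcal X_0$ and $(x_0,x_0)\in\mathcal K$.

The form in (A1.3) includes all systems of $s$ linear inequalities. The dependence on $w$ in (A1.1) is arbitrary, so the system matrices may be uncertain. Initial states that range independently over a common set are covered by a preliminary step $f_0$ that depends on $w$ only.

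For the quantitative results, we also use the following assumption.

**Assumption 2.** We have $f_k(x,u,w)=Ax+Bu+Ew$ and $\mathcal W=\omega\mathcal D$, where $\mathcal D$ is compact, convex and contains the origin. The constraints (2) can be met for the magnitude $\omega=0$.

### B. Network Topology

The neighbor relation defines a finite undirected graph $\mathcal G$ with average degree $\bar d$ and maximum degree $\Delta$.

We say that $\mathcal G$ contains a *fractional $m$-biclique* if there are probability vectors $\theta_1,\dots,\theta_m,\theta'_1,\dots,\theta'_m$ on $\mathcal V$ with pairwise disjoint supports and the following property. For all $\alpha,\alpha'$, some probability distribution on pairs $(i,j)$ of neighbors has the marginals $\theta_\alpha$ and $\theta'_{\alpha'}$. A complete bipartite subgraph with $m$ vertices per side is the special case in which all these vectors are pure.

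### C. Control Objective

The objective is to satisfy (2) for all uncertainties. A *centralized controller* is a causal map from the uncertainties of all subsystems to the inputs of all subsystems that achieves this. Any centralized, sequential or iterative MPC scheme that guarantees (2) defines such a map.

*Consistency tubes* are sets $\mathcal C_i[k]\subseteq\mathcal X_k$, $k=0,\dots,N$, with $x_0\in\mathcal C_i[0]$ and

$$\mathcal C_i[k]\times\mathcal C_j[k]\subseteq\mathcal K\qquad\text{for all } j\in\mathcal N_i, \tag{3a}$$

$$\forall x\in\mathcal C_i[k]\ \ \exists u\in\mathcal U\ \ \forall w\in\mathcal W:\quad f_k(x,u,w)\in\mathcal C_i[k+1]\qquad(k<N). \tag{3b}$$

Condition (3a) is the coupled condition of [1, Assumption 1], without the restriction to translates of one set. By (3b), each subsystem can stay in its tube by local state feedback. Hence (2) is met without communication.

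Whenever the scheme of [2] can be initialized, its tubes around the initial trajectories satisfy (3). Its reference updates therefore do not enlarge the class of uncertainty sets considered here.

Under Assumption 2, let $\omega_{\rm cen}$ and $\omega_{\rm cc}$ be the suprema of the magnitudes for which a centralized controller and consistency tubes exist, respectively. Clearly, $\omega_{\rm cc}\le\omega_{\rm cen}$.

## III. MAIN RESULTS

### A. Agreement Problems

A centralized controller can divide the room in a coupled constraint as the uncertainty unfolds. Consistency constraints divide it beforehand. We first study this difference in isolation.

Let $\mathcal U$ be compact and convex, and let $L\ge1$. For each $w\in\mathcal W^N$, let $F(w)\subseteq\mathcal U^N\times\mathbb R^L$ be nonempty, compact and convex.

- We say that *$m$ copies can agree* if there is a causal map $(w_1,\dots,w_m)\mapsto(u_1,\dots,u_m)$ such that, for every choice of the $w_i$, some $r$ satisfies $(u_i,r)\in F(w_i)$ for all $i$. The vector $r$ may be chosen in hindsight.
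- An *agreement in advance* is one vector $r$ and a causal map $w\mapsto u(w)$ with $(u(w),r)\in F(w)$ for all $w$.

For a finite set $\mathcal W_0\subseteq\mathcal W$, the words of length at most $N$ over $\mathcal W_0$ form a tree with root $\varnothing$ and leaves $\ell\in\mathcal W_0^N$. We write $|v|$ for the length of a node $v$, and $v'\succeq v$ if $v$ is a prefix of $v'$. A quantity defined on the leaves is extended to a node $v$ by summing over all $\ell\succeq v$.

The following certificate consists of the usual nonanticipativity multipliers [13].

**Lemma 1.** If there is no agreement in advance, then there are a finite $\mathcal W_0$, vectors $a(\ell),p_0(\ell),\dots,p_{N-1}(\ell)$ and scalars $b(\ell)$ such that

$$a(\ell)^Tr+\sum_{t}p_t(\ell)^Tu[t]\ge b(\ell)\qquad\text{for all }(u,r)\in F(\ell), \tag{4a}$$

$$a(\varnothing)=0,\qquad p_{|v|}(v)=0\quad\text{for }|v|<N, \tag{4b}$$

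$$b(\varnothing)>0. \tag{4c}$$

*Proof.* Restrict $r$ to the projection of one set $F(w)$. By Tychonoff's theorem, the pairs of such an $r$ and a causal map form a compact space. Each sequence $w$ imposes a closed condition on this space. Hence there is already no agreement in advance over some finite $\mathcal W_0$.

The families $(u(\ell),r)_\ell$ with causal $u$ and constant $r$ form a linear subspace. It is disjoint from the compact convex set $\prod_\ell F(\ell)$. Thus some linear functional vanishes on the subspace and is positive on the product. Its coefficients $p_t(\ell),a(\ell)$ satisfy (4b). Let $b(\ell)$ be the minimum of the left-hand side of (4a) over $F(\ell)$. Then (4a) and (4c) hold. ∎

We also use a simple construction. Let $\mu(v)\ge0$ be masses on the nodes, with $\mu(\varnothing)=0$, and let $\beta>\sum_v\mu(v)$. Spread each mass uniformly over the leaves below its node, spread the remainder $\beta-\sum_v\mu(v)$ uniformly over all leaves, and divide by $\beta$. This gives a positive probability vector $\pi$ on the leaves with

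$$\sum_{v'\succeq v}\mu(v')\le\beta\,\pi(v)\qquad\text{for all }v. \tag{5}$$

### B. A Helly-Type Theorem for Causal Policies

Using one copy per leaf of the tree would require exponentially many copies. To manage with polynomially many, we need a rounding lemma. It combines the linear-algebra method of [14] with an orthogonality device as in [15].

**Lemma 2.** Let $q=(q_1,\dots,q_m)$ be probability vectors on finite sets. To each entry $(i,c)$ attach $z_{ic}\in\mathbb R^D$ and $H_{ic}\in\mathbb R^K$ with $\|H_{ic}\|\le\beta$. Write $z(q)=\sum q_{ic}z_{ic}$ and $H(q)=\sum q_{ic}H_{ic}$. For every $Z\in\mathbb R^K$, there are probability vectors $q'_i$, fewer than $2(D+2)$ of them mixed, such that $z(q')=z(q)$ and

$$\|Z+H(q'-q)\|^2\le\|Z\|^2+4(D+K)\beta^2 .$$

*Proof.* Start at a vertex $q'$ of the polytope of families with $z(q')=z(q)$ and $H(q')=H(q)$. It has at most $m+D+K$ positive entries. Hence at most $D+K$ of the $q'_i$ are mixed, and $\|q'\|^2\ge m-D-K$.

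Suppose that $j\ge2(D+2)$ vectors are mixed. Together they have $\nu\ge2j$ positive entries. Consider the directions $d$ supported on these entries that sum to zero for each $i$ and satisfy

$$z(d)=0,\qquad d\perp q',\qquad H(d)\perp Z+H(q'-q).$$

They form a subspace of dimension at least $\nu-j-D-2\ge\nu/4$. The positive semidefinite form $\|H(d)\|^2$ has trace at most $\nu\beta^2$ on $\mathbb R^\nu$. Therefore the subspace contains some $d\ne0$ with $\|H(d)\|^2\le4\beta^2\|d\|^2$.

Move $q'$ along $d$ until another entry vanishes. By orthogonality, $\|Z+H(q'-q)\|^2$ increases by at most $4\beta^2$ times the increase of $\|q'\|^2$. Repeating this step ends after finitely many moves, since the support shrinks. As $\|q'\|^2\le m$ throughout, the claimed bound follows. ∎

**Proposition 3.** If $m\ge50(NL+1)^2$ copies can agree, then there is an agreement in advance.

*Proof.* Suppose not, and take the certificate of Lemma 1. We choose the uncertainties step by step so that no common $r$ exists.

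*Normalization:* For $t=1,\dots,N$, let $V_t$ be the span of the vectors $a(v)$ with $|v|=t$. There is a linear isomorphism $S_t:V_t\to\mathbb R^{\dim V_t}$ such that

$$\sum_{|v|=t}\mu(v)\,n(v)n(v)^T=I,\qquad \mu(v):=\|S_ta(v)\|,\quad n(v):=\frac{S_ta(v)}{\mu(v)}, \tag{6}$$

where $n(v):=0$ if $a(v)=0$. This is Lewis' position [16]. Indeed, (6) is the Lagrange condition for maximizing $\det S_t$ subject to $\sum_{|v|=t}\|S_ta(v)\|\le\dim V_t$.

Taking traces in (6) gives $\sum_v\mu(v)\le NL$. Choose $\pi$ as in (5) with $\beta=NL+1$, and define

$$\bar a(v)=\frac{a(v)}{\pi(v)},\qquad \bar b_i(v)=\frac{b(v)-\sum_{\tau<|v|}p_\tau(v)^Tu_i[\tau]}{\pi(v)},$$

$$H_\tau(v)=\frac1{\pi(v)}\sum_{v'\succeq v,\ |v'|=\tau}\mu(v')\,n(v')n(v')^T,\qquad \tau\ge\max\{|v|,1\}.$$

Each of $\bar a(v)$, $\bar b_i(v)$ and $H_\tau(v)$ with $\tau>|v|$ is the average of its values at the children $c$ of $v$, with weights $\pi(c)/\pi(v)$. For $\bar b_i$, this holds for every input $u_i[|v|]$ by (4b).

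We have $H_\tau(\varnothing)=I$. For $|v|=t\ge1$, the matrices $H_\tau(v)$ are positive semidefinite, and their traces sum to at most $\beta$ by (5). Consequently,

$$\|(H_\tau(v))_{\tau\ge t}\|\le\beta,\qquad\|S_t\bar a(v)\|\le\beta,\qquad H_t(v)=S_t\bar a(v)\,n(v)^T. \tag{7}$$

*Invariant:* At time $t$, let $v_i$ be the word that copy $i$ has received, and let $Z_t=\big(\sum_iH_\tau(v_i)-mI\big)_{\tau>t}$. We maintain weights $\lambda_i$ such that

$$\sum_i\lambda_i\bar a(v_i)=0,\qquad\sum_i\lambda_i\bar b_i(v_i)>0, \tag{8a}$$

$$|\lambda_i-1|\le t/N,\qquad\|Z_t\|\le\big(\sqrt{12Nt}+14t\big)L\beta. \tag{8b}$$

In particular, $0\le\lambda_i\le2$. For $t=0$, (8) holds with $\lambda_i=1$.

*Assigning most copies:* Let (8) hold at $t<N$. By causality, all inputs $u_i[t]$ are already determined. For the children $c$ of $v_i$, set

$$q_{ic}=\frac{\pi(c)}{\pi(v_i)},\qquad z_{ic}=\lambda_i\big(\bar a(c),\bar b_i(c)\big),\qquad H_{ic}=(H_\tau(c))_{\tau>t}.$$

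Apply Lemma 2 with $Z=Z_t$. Here $D=L+1$ and $K\le NL^2$, so $D+K\le3NL^2$. The set $J$ of indices with mixed $q'_i$ has $|J|\le2L+5\le7L$. The tuple $Z'=Z_t+H(q'-q)=H(q')-(mI)_{\tau>t}$ satisfies

$$\|Z'\|\le\big(\sqrt{12N(t+1)}+14t\big)L\beta .$$

Send each copy $i\notin J$ to the child $c_i$ selected by $q'_i$. The matrix $G=\sum_{i\notin J}H_{t+1}(c_i)$ obeys

$$\|G-mI\|\le\|Z'\|+7L\beta\le18NL\beta .$$

Since $m\ge50NL\beta$, its eigenvalues are at least $32NL\beta$. For $y\in V_{t+1}$ and $i\notin J$, define the linear functions

$$\delta_i(y)=n(c_i)^TG^{-1}S_{t+1}y,\qquad\rho(y)=\sum_{i\notin J}\delta_i(y)\,\bar b_i(c_i).$$

They are zero if $V_{t+1}=\{0\}$. By (7),

$$\sum_{i\notin J}\delta_i(y)\,\bar a(c_i)=y. \tag{9}$$

Thus, reweighting the assigned copies cancels an imbalance $y$ at the price $\rho(y)$.

*Assigning the remaining copies:* Send each $i\in J$ to a child $c_i$ of $v_i$ that maximizes $\bar b_i(c)-\rho(\bar a(c))$. Since $z(q')=z(q)$, the resulting imbalance is

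$$y:=\sum_i\lambda_i\bar a(c_i)=\sum_{i\in J}\lambda_i\Big(\bar a(c_i)-\sum_cq'_{ic}\bar a(c)\Big).$$

Replace $\lambda_i$ by $\lambda_i-\delta_i(y)$ for $i\notin J$. By (9), this restores the equality in (8a). Compared with time $t$, the second sum in (8a) changes by

$$\sum_{i\in J}\lambda_i\Big(\bar b_i(c_i)-\sum_cq'_{ic}\bar b_i(c)\Big)-\rho(y).$$

This is nonnegative by the choice of the $c_i$ and the linearity of $\rho$.

By (7), $\|S_{t+1}y\|\le28L\beta$, and hence $|\delta_i(y)|\le1/N$. Assigning the copies in $J$ changes $Z'$ by at most $14L\beta$ in norm. Therefore (8) holds at $t+1$.

*Contradiction:* At $t=N$, each $v_i$ is a leaf. If the copies agreed on $r$, then (4a) would give $\bar a(v_i)^Tr\ge\bar b_i(v_i)$ for all $i$. Summing with the weights $\lambda_i\ge0$ contradicts (8a). ∎

*Remark 1.* For $N=1$, the conclusion follows with $m=L+1$ from Lovász' colorful Helly theorem [12]. Proposition 3 shows that the number of copies remains polynomial when decisions and uncertainties alternate $N$ times.

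### C. Additive Disturbances

If the problem is also convex in the uncertainty, fewer copies suffice for an approximate statement. The proof applies the rounding behind the Shapley–Folkman lemma [9] once per time-step.

**Proposition 4.** Let $\mathcal W$ be compact and convex with $0\in\mathcal W$, and let $\hat F=\{(u,w,r)\mid(u,r)\in F(w)\}$ be compact and convex. If $m\ge2$ copies can agree, then there is an agreement in advance over $\mathcal W/\kappa$, where $\kappa=1+4NL/(m-1)$.

*Proof.* We first treat $m>NL$ and then reduce the general case to it.

*Many copies:* Let $m>NL$ and $\gamma=1-NL/m$. Suppose that there is no agreement in advance over $\gamma\mathcal W$. As in Lemma 1, pass to a finite $\mathcal W_0\subseteq\mathcal W$. Then separate $\prod_\ell\hat F$ from the affine space of families $(u(\ell),\gamma\ell,r)_\ell$ with causal $u$ and constant $r$. This yields multipliers that satisfy (4b) and

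$$a(\ell)^Tr\ge b(\ell)+\sum_t\big(e_t(\ell)^Tw[t]-p_t(\ell)^Tu[t]\big)\quad\text{on }\hat F, \tag{10}$$

$$b(\varnothing)+\gamma\sum_{\ell,t}e_t(\ell)^T\ell[t]>0 .$$

For a node $c$ of length $t+1$ with last letter $w^c$, put $\mu(c)=(e_t(c)^Tw^c)_+$. With $\Gamma=\sum_c\mu(c)$, we have $b(\varnothing)+\gamma\Gamma>0$. Choose $\beta>\Gamma$ such that

$$b(\varnothing)+\Gamma-(1-\gamma)\beta>0, \tag{11}$$

and take $\pi$ from (5). For $|v|=t$, define

$$\sigma_i(v)=b(v)+\sum_{\tau<t}\big(e_\tau(v)^Tw_i[\tau]-p_\tau(v)^Tu_i[\tau]\big)+\sum_{v'\succ v}\mu(v').$$

At time $t$, copy $i$ carries a probability vector $q_i$ on the nodes of length $t$. We maintain the balance $\sum_{i,v}q_i(v)a(v)/\pi(v)=0$ and track

$$\Phi_t=\sum_{i,v}q_i(v)\,\sigma_i(v)/\pi(v),\qquad\Phi_0=m\big(b(\varnothing)+\Gamma\big).$$

For $|c|=t+1$, let $\tilde\sigma_i(c)$ be $\sigma_i(c)$ with the undetermined term $e_t(c)^Tw_i[t]$ replaced by $\mu(c)$. By (4b), these values sum to $\sigma_i(v)$ over the children of $v$. Hence the refinement $q_i(c)=q_i(v)\pi(c)/\pi(v)$ is balanced and satisfies $\sum_{i,c}q_i(c)\tilde\sigma_i(c)/\pi(c)=\Phi_t$.

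Maximize the last sum over all balanced families of probability vectors on the nodes of length $t+1$. At an optimal vertex, at most $L$ vectors are mixed. If $q_i$ is pure at a node $c$ with $\mu(c)>0$, choose $w_i[t]=w^c$. Otherwise choose $w_i[t]=0$.

Each pure copy then attains $\tilde\sigma_i$, and each mixed copy loses at most $\max_c\mu(c)/\pi(c)\le\beta$. Thus $\Phi_{t+1}\ge\Phi_t-L\beta$, and (11) gives $\Phi_N>0$. If the copies agreed on $r$, then summing (10) with the weights $q_i(\ell)/\pi(\ell)$ would give $0\ge\Phi_N$. This is a contradiction.

*Few copies:* Let $m\ge2$, $m'=m-1+2NL$ and $\eta=(m-1)/m'$. We claim that $m'$ copies can agree over $\eta\mathcal W$. For every subset of $m-1$ of these copies, simulate the given map on their sequences $w_i/\eta$ and on one zero sequence. Copies outside the subset adopt the input computed for the zero sequence. Each copy belongs to a fraction $\eta$ of the subsets. Averaging over all subsets therefore proves the claim, by convexity of $\hat F$.

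The first part now gives an agreement in advance over $\eta(1-NL/m')\mathcal W$. This factor is at least $1/\kappa$, because $(x+2y)^2\le(x+y)(x+4y)$ for $x=m-1$ and $y=NL$. ∎

### D. Networks of Large Average Degree

Next, we show that a large average degree alone provides many copies. We sample a sparse vertex set, as in Alon's work on list coloring [17], and balance its neighborhoods, in the spirit of [19]. We use Tverberg's theorem [18]: any family of at least $(m-1)(d+1)+1$ points in $\mathbb R^d$ can be split into $m$ parts whose convex hulls have a common point.

**Lemma 5.** If $m\ge2$ and $\bar d\ge8m^2\ln(4m)$, then $\mathcal G$ contains a fractional $m$-biclique.

*Proof.* Pass to a subgraph of minimum degree at least $\bar d/2$, and let $\nu$ be its number of vertices. Independently for each vertex, choose one of $m$ colors, each with probability $1/(4m^2)$, or leave the vertex uncolored.

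Let $Q$ be the set of colored vertices. Let $P$ be the set of uncolored vertices that have a neighbor of every color. A vertex is outside $P$ with probability at most

$$\frac1{4m}+m\,e^{-\bar d/(8m^2)}\le\frac12 .$$

The expectation of $|P|-m|Q|$ is thus at least $\nu/2-\nu/4>0$. Fix an outcome with $|P|>m|Q|$. Then $P$ is nonempty, so $|Q|\ge m$ and $|P|\ge(m-1)(|Q|+1)+1$.

For each $i\in P$, select one neighbor $j_{\alpha'}(i)$ of each color $\alpha'$. Let $\chi_i\in\mathbb R^Q$ be the indicator vector of these $m$ neighbors. By Tverberg's theorem, there are probability vectors $\theta_1,\dots,\theta_m$ on $P$ with disjoint supports such that $y=\sum_i\theta_\alpha(i)\chi_i$ does not depend on $\alpha$.

Let $\theta'_{\alpha'}$ be the restriction of $y$ to color $\alpha'$. If $i$ is drawn from $\theta_\alpha$, then its neighbor $j_{\alpha'}(i)$ has the distribution $\theta'_{\alpha'}$, as required. ∎

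### E. Guarantees for Consistency Constraints

We call tubes *common* if $\mathcal C_i[k]=\mathcal C[k]$ for all $i$.

**Theorem 6.** Let Assumption 1 hold, and set $m=50(sN^2+1)^2$. Suppose that $\mathcal G$ contains a fractional $m$-biclique. This is the case if $\bar d\ge8m^2\ln(4m)$, or if $\mathcal G$ is complete with at least $2m$ vertices. Then a centralized controller exists if and only if consistency tubes exist. The tubes can be chosen common and convex.

*Proof.* Tubes yield a controller by (3). For the converse, we construct an agreement problem and turn its solution into tubes.

*Agreement problem:* Write $x(u,w)$ for the trajectory of (1). Use the input set $\mathcal U\times\mathcal U$, the uncertainty set $\mathcal W\times\mathcal W$, and $L=sN$. Let $F(w,w')$ consist of all $(u,u',r)$ such that both trajectories satisfy (2a) and

$$g_1(x(u,w)[k])\le r[k]\le-g_2(x(u',w')[k]),\qquad k=1,\dots,N. \tag{12}$$

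This set is compact and convex by Assumption 1.

Given sequences $(w_\alpha,w'_\alpha)$, $\alpha=1,\dots,m$, apply $w_\alpha$ to all subsystems in the support of $\theta_\alpha$, and $w'_\alpha$ to all those in the support of $\theta'_\alpha$. Apply a fixed sequence to the rest. Run the centralized controller, and let $u_\alpha$ and $u'_\alpha$ be the averages of its inputs under $\theta_\alpha$ and $\theta'_\alpha$. This map is causal.

By (A1.1), the trajectories $x_\alpha=x(u_\alpha,w_\alpha)$ and $x'_\alpha=x(u'_\alpha,w'_\alpha)$ are the corresponding averages of the states. Hence they satisfy (2a). By the definition of a fractional biclique, each pair $(x_\alpha[k],x'_{\alpha'}[k])$ is an average of state pairs of neighbors, and so it lies in $\mathcal K$. Thus $r[k]=\max_\alpha g_1(x_\alpha[k])$ satisfies (12) for all $\alpha$. In particular, all sets $F(w,w')$ are nonempty, and $m$ copies can agree.

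*Tubes:* Proposition 3 gives a fixed $r$ and causal maps $u(w,w')$, $u'(w,w')$ that satisfy (2a) and (12). Fix any sequence $w^\circ$, and put

$$\phi(w)=x(u(w,w^\circ),w),\qquad\psi(w)=x(u'(w^\circ,w),w).$$

Since $r$ is fixed, $(\phi(w)[k],\psi(w')[k])\in\mathcal K$ for all $w,w'$. The trajectory $\bar x(w)=(\phi(w)+\psi(w))/2$ is generated by a causal input and satisfies (2a). Moreover,

$$(\bar x(w),\bar x(w'))=\tfrac12(\phi(w),\psi(w'))+\tfrac12(\psi(w),\phi(w'))$$

lies in $\mathcal K$ at all times, by symmetry and convexity. Hence the sets $\{\bar x(w)[k]\mid w\in\mathcal W^N\}$ satisfy (3). By Assumption 1, so do their convex hulls. ∎

**Theorem 7.** Let Assumptions 1 and 2 hold. If a centralized controller exists for the magnitude $\omega$, then common convex tubes exist for the magnitude $\omega/\kappa$, in each of the following cases:

- (a) $\mathcal G$ contains a fractional $m$-biclique with $m\ge2$, and $\kappa=1+4sN^2/(m-1)$;
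- (b) $\Delta\ge2$, and $\kappa=2+8sN^2/(\Delta-1)$.

In particular, $\omega_{\rm cen}\le\kappa\,\omega_{\rm cc}$.

*Proof.* Under Assumption 2, $x(u,w)$ is jointly affine. Part (a) therefore follows from the proof of Theorem 6, with Proposition 4 in place of Proposition 3.

For (b), let $F(w)$ consist of all $(u,r)$ such that $x(u,w)$ satisfies (2a) and

$$g_1(x(u,w)[k])\le r[k]\le-g_2(\hat x[k]),\qquad k=1,\dots,N,$$

for some undisturbed trajectory $\hat x$ that satisfies (2a). The set $\hat F$ is compact and convex. Take a vertex of degree $\Delta$ and disturb only its neighbors. Using the trajectory of this vertex as $\hat x$ shows that $\Delta$ copies can agree.

Proposition 4 gives a fixed $r$ and a causal map $u(w)$ for the magnitude $2\omega/\kappa$. Fix one trajectory $\hat x$ that belongs to this $r$. Then $(x(u(w),w)[k],\hat x[k])\in\mathcal K$ for all $w$. The average of these two trajectories is a causal response to the disturbance $w/2$. As in the proof of Theorem 6, any two such averages satisfy (2b), and their convex hulls form the required tubes. ∎

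The scheme of [1] uses consistency sets of fixed shape. On an infinite horizon, even a set that never moves is asymptotically sufficient.

**Corollary 8.** Let Assumptions 1 and 2 hold with $E=I$, $\mathcal D\ne\{0\}$ and $\mathcal X_k=\mathcal X$, where $\mathcal X\oplus(-\mathcal X)\subseteq R\mathcal D$ for some $R>0$. Let $\mathcal G$ contain a fractional $m$-biclique, $m\ge2$. Suppose that a centralized controller maintains (2) for all $k\ge0$ at the magnitude $\omega$, and that

$$\omega':=\omega-6R\big(s/(m-1)\big)^{1/3}>0 .$$

Then there is a nonempty compact convex set $\mathcal C\subseteq\mathcal X$ with $\mathcal C\times\mathcal C\subseteq\mathcal K$ that is robust control invariant for $\omega'\mathcal D$. The set $\mathcal C$ need not contain $x_0$.

*Proof.* A translate of $\omega\mathcal D$ lies in $\mathcal X$, so $\omega\le R$. Hence $\eta:=(s/(m-1))^{1/3}<1/6$. Choose the horizon $N=\lceil1/(2\eta)\rceil\le1/\eta$.

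Theorem 7(a) gives convex tubes with $\mathcal C[0]=\{x_0\}$ for a magnitude $\omega_1\ge\omega-4R\eta$. Their closures are tubes as well, since $\mathcal U$ is compact. Set

$$\mathcal C=\tfrac1N\big(\mathcal C[0]\oplus\dots\oplus\mathcal C[N-1]\big).$$

By convexity, $\mathcal C\subseteq\mathcal X$ and $\mathcal C\times\mathcal C\subseteq\mathcal K$. For $x\in\mathcal C$, averaging the inputs from (3b) gives $u\in\mathcal U$ with

$$\{Ax+Bu\}\oplus\omega_1\mathcal D\subseteq\tfrac1N\big(\mathcal C[1]\oplus\dots\oplus\mathcal C[N]\big)\subseteq\mathcal C\oplus\tfrac RN\mathcal D .$$

Comparing support functions cancels the summand $(R/N)\mathcal D$. The claim follows from $\omega_1-R/N\ge\omega'$. ∎

## IV. EXAMPLES

Two neighbors share only $sN$ scalar inequalities over the horizon. Nevertheless, the order $sN^2$ in Theorem 7 is necessary. In the following example, the centralized controller reuses the same inequalities after each disturbance, each time on a larger scale.

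**Proposition 9.** Let $s\ge2$, $N\ge3$, and let $\mathcal G$ be complete with $M\ge2$ vertices. Over all systems that satisfy Assumptions 1 and 2 with polyhedral constraints,

$$\sup\frac{\omega_{\rm cen}}{\omega_{\rm cc}}\ \ge\ \frac{\lfloor s/2\rfloor\,\lfloor(N-1)/2\rfloor^2}{M}.$$

*Proof.* Put $\sigma=\lfloor s/2\rfloor$, $T=\lfloor(N-1)/2\rfloor$ and $P=\sigma T$. For $\Lambda>0$, let

$$\omega^*=\Lambda P/M,\qquad\varepsilon_t=(1+\omega^*)^{-(T-1-t)},\quad t=0,\dots,T-1 .$$

*The system:* The input is $u=(z,v)\in\mathbb R^\sigma\times\mathbb R^P$, and $\mathcal D=\{w\in\mathbb R^P\mid w\ge0,\ \mathbf 1^Tw\le1\}$. The state is a shift register that starts at zero and stores the last $N$ inputs and disturbances. The coupled constraint is the connectivity constraint

$$\|z_i-z_j\|_\infty\le1$$

on the most recent entries. It has $2\sigma\le s$ rows. Write

- $y_t$ for the first component of $z[t+1]$,
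- $d=(z[T+1],\dots,z[2T])\in\mathbb R^P$,
- $h_t=\sum_{\tau<t}\mathbf 1^Tw[\tau]$.

The only local state constraint is the terminal set, given for $t=0,\dots,T-1$ by

$$(y_t+1)\mathbf 1+\varepsilon_td-v[t]\ge w[t]-h_t\mathbf 1, \tag{13a}$$

$$\mathbf 1^Tv[t]\ge-P,\qquad\mathbf 1^Td\le P,\qquad\sum_{\tau<T}y_\tau\le\Lambda. \tag{13b}$$

The set $\mathcal U$ is a box large enough to contain the bounded inputs constructed below.

*Consistency tubes:* Suppose that tubes exist for the magnitude $\omega$, and use the local feedbacks from (3b). Leave one subsystem undisturbed, and denote its values by $\hat y_t$ and $\hat d$. Under every disturbance, a second subsystem must satisfy $y_t\le\hat y_t+1$ and $d\le\hat d+\mathbf 1$.

Disturb the second subsystem only at time $t$, by $\omega$ times the $p$-th unit vector. By causality, its input $v[t]$ does not depend on $p$. Row $p$ of (13a) gives

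$$\hat y_t+2+\varepsilon_t(\hat d_p+1)-v[t]_p\ge\omega .$$

Averaging over $p$ and using (13b) and $\varepsilon_t\le1$ yields $\hat y_t\ge\omega-5$. Summing over $t$ shows that $\omega_{\rm cc}\le\Lambda/T+5$.

*Centralized controller:* Let $\omega=\omega^*$. At time $t+1$, the controller knows

$$G_t=\max_i\,(w_i[t]-h_{i,t}\mathbf 1)_+\in[0,\omega^*]^P .$$

With $y_t=\mathbf 1^TG_t/P$ and $D_t=G_t-y_t\mathbf 1$, it applies

$$v[t]=\sum_{\tau<t}\frac{\varepsilon_t}{\varepsilon_\tau}D_\tau,\qquad d=\sum_{\tau<T}\frac{D_\tau}{\varepsilon_\tau}$$

and these $y_t$ to all subsystems. All other input components are zero. The choice is causal, and the coupled constraints hold because all inputs coincide.

Since $\|D_\tau\|_\infty\le\omega^*$ and $\sum_{\tau>t}\varepsilon_t/\varepsilon_\tau\le1/\omega^*$, the left-hand side of (13a) equals

$$G_t+\mathbf 1+\sum_{\tau>t}\frac{\varepsilon_t}{\varepsilon_\tau}D_\tau\ \ge\ G_t .$$

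Thus (13a) holds for every subsystem. The first two conditions in (13b) follow from $\mathbf 1^TD_\tau=0$. Finally,

$$P\sum_ty_t\le\sum_i\sum_t\big(\mathbf 1^Tw_i[t]-h_{i,t}\big)_+\le M\omega^*=P\Lambda .$$

The second inequality holds because each summand is at most the increase, at time $t$, of the running maximum of $\mathbf 1^Tw_i[\cdot]$.

Hence $\omega_{\rm cen}\ge\Lambda P/M$. As $\Lambda\to\infty$, the ratio of the two bounds tends to $\sigma T^2/M$. ∎

Together, Theorem 7(b) and Proposition 9 determine the worst case. For $s\ge2$, $N\ge3$ and maximum degree $\Delta\ge2$, the supremum of $\omega_{\rm cen}/\omega_{\rm cc}$ under Assumptions 1 and 2 is $\Theta(1+sN^2/\Delta)$, with absolute constants.

The formulation in [1] also admits edge-dependent and non-convex coupled constraints. Theorems 6 and 7 extend to neither. Both examples below use $N=2$ and $\mathcal D=[-1,1]$.

*Remark 2 (Edge-dependent constraints).* Let $x=(p,q,z)$ with $p^+=w$, $q^+=p$, $z^+=u$, $|u|\le\Lambda$ and $x_0=0$. Couple two subsystems by $|q_1-z_2|\le1$ and $|q_2-z_1|\le1$.

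The controller $u_1=p_2$, $u_2=p_1$ tolerates $\omega=\Lambda$. With tubes, the range $[-\omega,\omega]$ of $q_1[2]$ must lie within distance one of a fixed point, so $\omega\le1$. Hence $\Delta\ge2$ is needed in Theorem 7(b). If edges could carry different constraints, adding vacuous ones would preserve this unbounded ratio at any degree.

*Remark 3 (Non-convex constraints).* On the complete graph with $M$ vertices, let $x=(p,z)$ with $p^+=\lambda p+w$, $z^+=u$, $|u|\le2M$, $\lambda>0$ and $x_0=(0,1)$. Require $|z_i-p_j|\ge1$ for all $i\ne j$.

Some $u\in[-2M,2M]$ has distance at least two from all $M$ points $\lambda p_j$, so $\omega_{\rm cen}\ge1$. With tubes, the range $[-(\lambda+1)\omega,(\lambda+1)\omega]$ of $p_j[2]$ must miss a point of $[-2M,2M]$. Thus $\omega_{\rm cc}\le2M/(\lambda+1)$, and the ratio is unbounded in $\lambda$ for every $M\ge2$.

## V. CONCLUSION

We studied identical linear subsystems with convex local constraints and a common symmetric coupled constraint with $s$ inequalities. Once the average degree exceeds a polynomial in $s$ and $N$, no controller achieves robust constraint satisfaction over $N$ steps for more uncertainty than time-varying consistency constraints do. For additive disturbances, the largest possible improvement at maximum degree $\Delta\ge2$ is a factor $\Theta(1+sN^2/\Delta)$.

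These results concern feasibility, and reference updates can still reduce the cost. The threshold in Theorem 6 is large, and we have not determined its optimal order. For complete graphs, it lies between $sN^2$ and $s^2N^4$.
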